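\documentclass[a4paper,11pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\loss}{\mathrm{Loss}}
\newcommand{\eqdef}{\overset{\mathrm{def.}}{=}}
\newcommand{\set}[1]{\left\{#1\right\}}

\newtheorem{Ass}{Assumption}
\newtheorem{The}{Theorem}[section]
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Lem}[The]{Lemma}
\theoremstyle{definition}
\newtheorem{Exa}[The]{Example}
\numberwithin{equation}{section}

\title{A Short Proof of the Small Noise Variance Asymptotics of Adaptive Multilevel Splitting}
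\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AMS algorithm estimates the probability that a Markov process reaches a target set before a reference set. C\'erou, Martel and Rousset identified the small noise exponential growth rate of its large sample size relative variance as the maximum of an explicit loss function. A short, self-contained proof of their theorem is given, for continuous Markov processes on a Polish space. It starts from an inequality at fixed noise, which reduces the variance to the contribution of a single level, up to a logarithmic factor. Two elementary lemmas, one for each large deviations bound, then give the limit together with a critical level. The printed statement of the theorem needs to be amended on four borderline points, and a counterexample is provided for each.
\end{abstract}

\tableofcontents

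\section{Introduction}

Let $\X^\eps=(\X^\eps_t)_{t\geq0}$ be a continuous Markov process started at $x_0$, typically a diffusion with small noise parameter $\eps>0$. Given a continuous \emph{importance function} $\xi$ and a level $b>a\eqdef\xi(x_0)$, one wants to estimate the small probability $p^\eps$ that the process reaches the target $B=\set{\xi\geq b}$ before a \emph{reference} set $A$.\medskip

The Adaptive Multilevel Splitting (AMS) algorithm~\cite{CG} does so with $N$ interacting trajectories. When $N\to+\infty$, its estimator is asymptotically normal with variance $(\sigma^\eps)^2/N$, where $(\sigma^\eps)^2$ is given by an integral over the levels $l\in[a,b]$, see~\cite{CDGR}. The main theorem of C\'erou, Martel and Rousset~\cite[Theorem~3.17]{CMR} is the limit
\begin{equation}\label{eq:intro}
\lim_{\eps\to0}\eps\log\left[(\sigma^\eps/p^\eps)^2\right]=\max_{l\in[a,b]}\loss(l),
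\end{equation}
where
\begin{equation}\label{eq:loss}
\loss(l)\eqdef 2U(x_0,B)-U(x_0,\set{\xi=l})-\inf_{\set{\xi=l}}\left[U^{(l)}(x_0,\,\cdot\,)+2U(\,\cdot\,,B)\right].
\end{equation}
Here $U$ is the quasi-potential cost of paths avoiding $A$, and $U^{(l)}$ is that of paths which also stay in $\set{\xi\leq l}$.\medskip

The proof in~\cite{CMR}, the only one we are aware of, takes about ten pages. Much of it deals with the fact that the point where a path first reaches a level is a discontinuous function of the path. The present paper gives a shorter proof, based on three observations.
\begin{enumerate}[i)]
\item At fixed $\eps$, the integral over levels can be replaced by a supremum over levels. The price is a factor of order $\log(1/p^\eps)$, which is invisible in~\eqref{eq:intro}.
\item To bound this supremum from below by $\loss(l)$, one may evaluate it at a level slightly \emph{above} $l$. The paths defining $U^{(l)}$ do not touch that level, so the Markov property at a deterministic time suffices.
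\item To bound it from above, one follows a nearly maximising level along a subsequence, and extracts one limiting path for each of the three costs subtracted in~\eqref{eq:loss}. The limiting level then has to maximise the loss.
\end{enumerate}

Notations are gathered in Section~\ref{sec:not}. Section~\ref{sec:frame} gives the assumptions and the results. Section~\ref{sec:insights} compares the statement and the proof with earlier work. The whole proof is in Section~\ref{sec:proofs}. Appendix~\ref{sec:app} contains the counterexamples, on which the proof does not depend.

\section{Summary of notations}\label{sec:not}

The state space $E$ is Polish, $\xi:E\to\R$ is continuous, and $A\subset E$ is a Borel set with interior $\mathring A$ and closure $\overline A$. We put $S\eqdef\set{a\leq\xi\leq b}$. The level $b$ is called $l_B$ in~\cite{CMR}.\medskip

The entrance time in a set $C$ is $\tau_C\eqdef\inf\set{t\geq0:\X^\eps_t\in C}$, and $\tau_l\eqdef\tau_{\set{\xi\geq l}}$. The law of the process started at $x$ is $\P_x$, and $\P=\P_{x_0}$. The superscript $\eps$ is dropped whenever possible. We write
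\[
q_l(x)\eqdef\P_x[\tau_l<\tau_A],\qquad p_l\eqdef q_l(x_0),\qquad q\eqdef q_b,\qquad p\eqdef p_b .
\]
The law of $\X_{\tau_l}$ under $\P[\,\cdot\mid\tau_l<\tau_A]$ is $\eta_l$, and the \emph{relative variance at level $l$} is
\[
v_l\eqdef\Var_{\eta_l}\left(q\,p_l/p\right).
\]

A \emph{path} is an element $\ph$ of $C([0,T],E)$ for some $T\geq0$. Its \emph{cost} $I(\ph)$ is the value of the rate function of Assumption~\ref{ass:ldp} below, and is $0$ if $T=0$. The infimum of the costs of paths from $x$ to $y$ in $E\setminus A$ is $U(x,y)$. The same infimum over paths in $\set{\xi\leq l}\setminus A$ is $U^{(l)}(x,y)$. Finally $U(x,C)\eqdef\inf_{y\in C}U(x,y)$, and
\[
u(l)\eqdef U(x_0,\set{\xi=l}),\qquad
w(l)\eqdef\inf_{y\in\set{\xi=l}}\left[U^{(l)}(x_0,y)+2U(y,B)\right].
\]

\section{Framework and results}\label{sec:frame}

\subsection{Rare event simulation: AMS and its asymptotic variance}

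For each $\eps>0$, $\X^\eps$ is a time homogeneous Markov process with continuous trajectories in $E$, which is strong Markov at the times $\tau_l$.\medskip

The algorithm starts from $N$ independent trajectories, each scored by the highest level it reaches before $A$. At each iteration the trajectory with the lowest score is removed. Its replacement copies a randomly chosen survivor up to that score, and evolves independently afterwards. If $J$ iterations are needed for all trajectories to reach $B$, the estimator of $p$ is $(1-1/N)^J$. Its asymptotic variance, computed in~\cite[Corollary~2.8]{CDGR}, is
\begin{equation}\label{eq:var}
\sigma^2\eqdef-p^2\log p+2\int_a^b\Var_{\eta_l}(q)\,p_l\,\dd(-p_l).
\end{equation}
As in~\cite{CMR}, this formula is taken as the definition of $\sigma^2$, so the central limit theorem and its hypotheses are not needed. Here $\dd(-p_l)$ is the Stieltjes measure on $[a,b]$, of total mass $p_a-p$.

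\subsection{Assumptions and basic consequences}

\begin{Ass}\label{ass:ldp}
For each $T>0$ there is a function $I:C([0,T],E)\to[0,+\infty]$ such that, for every $x\in E$, the sets $\set{\ph:\ph_0=x,\ I(\ph)\leq c}$, $c<+\infty$, are compact, and
\begin{align*}
\limsup_{(y,\eps)\to(x,0)}\eps\log\P_y[\X^\eps\in C]&\leq-\inf\set{I(\ph):\ph\in C,\ \ph_0=x},\\
\liminf_{(y,\eps)\to(x,0)}\eps\log\P_y[\X^\eps\in O]&\geq-\inf\set{I(\ph):\ph\in O,\ \ph_0=x},
\end{align*}
for all closed sets $C$ and open sets $O$ of $C([0,T],E)$.
\end{Ass}

\begin{Ass}\label{ass:A}
For $x,y\in S$, the cost $U(x,y)$ is unchanged when $A$ is replaced by $\mathring A$ or by $\overline A$. The same holds for $U^{(l)}(x,y)$ when $\xi(x)\leq\xi(y)=l$.
\end{Ass}

\begin{Ass}\label{ass:cont}
For every $x\in S$ one has $U(x,B)<+\infty$, and there are paths from $x$ of arbitrarily small cost which enter $\set{\xi>\xi(x)}$ immediately.
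\end{Ass}

\begin{Ass}\label{ass:time}
$\displaystyle\lim_{T\to+\infty}\limsup_{\eps\to0}\eps\log\P_{x_0}[\tau_{\mathring A}>T]=-\infty$.
\end{Ass}

These are the four assumptions of~\cite{CMR}. The second is written in the form recorded in Remarks~3.8 and~3.10 of that paper; see Section~\ref{sec:statement}.\medskip

Two facts will be used without further comment. First, $S\cap\overline A=\emptyset$, since by Assumptions~\ref{ass:A} and~\ref{ass:cont} each point of $S$ is the origin of a path avoiding $\overline A$. Second, stopping a path early does not increase its cost. Indeed, by the contraction principle and the uniqueness of rate functions~\cite[Theorem~4.2.1 and Lemma~4.1.4]{DZ}, the cost of a path on $[0,t]$ is the infimum of the costs of its extensions to $[0,T]$.\medskip

Stopping paths when they first reach a level gives $U(x,B)=U(x,\set{\xi=b})$ on $S$, $u(l)\leq u(b)<+\infty$, and $w(b)=u(b)$. Hence
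\[
\loss(l)=2u(b)-u(l)-w(l),\qquad\loss(b)=0 .
\]

\subsection{Main results}

\begin{The}[Small noise asymptotics of the AMS variance]\label{th:main}
Let Assumptions~\ref{ass:ldp} to~\ref{ass:time} hold, and let the event be rare, at least in the weak sense that $\limsup_{\eps\to0}p^\eps<1$. Then
\begin{equation}\label{eq:main}
\lim_{\eps\to0}\eps\log\left[(\sigma^\eps/p^\eps)^2\right]
=\sup_{l\in[a,b]}\lim_{\eps\to0}\eps\log(1+v^\eps_l)
=\sup_{l\in[a,b]}\loss(l)\eqdef\Lambda .
\end{equation}
More precisely:
\begin{enumerate}[i)]
\item The inner limit exists and equals $\loss(l)$ outside a countable set of levels. In the middle term, the exceptional levels may be omitted, or kept with either $\liminf$ or $\limsup$.
\item If $\Lambda>0$, then $1+v^\eps_l$ may be replaced by $v^\eps_l$ in~\eqref{eq:main}, with either $\liminf$ or $\limsup$.
\item The loss is non-negative, and there is a \emph{critical level} $l_\ast\in[a,b[$ with $\loss(l_\ast)=\Lambda$. It can be taken in $]a,b[$ if $\loss(a)=0$ or $\loss(a)<\Lambda$.
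\end{enumerate}
\end{The}

The first step of the proof is an inequality in which large deviations play no role.

\begin{Pro}[The AMS variance at fixed noise]\label{pro:fixed}
Fix $\eps$ such that $p>0$, and put
\[
V\eqdef\sup_{l\in[a,b]}v_l,\qquad L\eqdef\log\frac1p,\qquad K\eqdef\int_a^b\frac{\dd(-p_l)}{p_l}.
\]
Then
\begin{equation}\label{eq:fixed}
L+2(V-K)^+\leq\sigma^2/p^2\leq L+2KV .
\end{equation}
In particular, if $l\mapsto p_l$ is continuous, then $K=L$ and
\begin{equation}\label{eq:fixed2}
\max(L,V)\leq\sigma^2/p^2\leq L(1+2V).
\end{equation}
\end{Pro}

\section{Interpretation and insights}\label{sec:insights}

\subsection{The variance formula}

Let $g_l(x_0)$ be the probability that a trajectory reaches level $l$, and that two independent continuations of it both reach $B$, all before $A$. We will see that $1+v_l=p_l\,g_l(x_0)/p^2$. The three factors $p^2$, $p_l$ and $g_l(x_0)$ account for the three terms $2u(b)$, $u(l)$ and $w(l)$ of the loss. Inequality~\eqref{eq:fixed2} says that the worst level governs the variance at every noise amplitude, and not only in the limit.

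\subsection{The statement: discussion}\label{sec:statement}

Theorem~\ref{th:main} differs from the printed Theorem~3.17 of~\cite{CMR} on four points. On each of them, the printed version fails if read literally. The first two concern hypotheses which that paper takes for granted, and the last two concern its conclusions.
\begin{itemize}
\item \emph{Rarity} is the setting of~\cite{CMR}, but is not listed as a hypothesis. It holds whenever $U(x_0,B)>0$, by Proposition~\ref{pro:up}. It cannot be dropped (Example~\ref{ex:flat}).

\item \emph{The boundary of $A$.} The printed Assumption~2 asks that a path avoiding $\mathring A$, with ends outside $\partial A$, can be replaced by a path avoiding $\overline A$ with the same ends and duration, at arbitrarily small extra cost. Our Assumption~\ref{ass:A} is stated in~\cite{CMR} as a consequence. For $U^{(l)}$ this presumes that the replacement stays in $\set{\xi\leq l}$, as it does when it is a small deformation near $\partial A$. Without that reading, \eqref{eq:intro} can be false (Example~\ref{ex:cyl}).

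\item \emph{The middle term} is printed with $v_l$ instead of $1+v_l$. By item~ii), this is correct when $\Lambda>0$. When $\Lambda=0$ the printed term can be $-\infty$ (Example~\ref{ex:flat}).

\item \emph{The critical level} is placed in $]a,b[$ in~\cite{CMR}, on the ground that $\loss(a)=0$. Item~iii) covers that case. In general, $a$ can be the only maximiser (Example~\ref{ex:end}).
\end{itemize}

\subsection{Comparison to previous work}

The formula~\eqref{eq:intro} is due to C\'erou, Martel and Rousset~\cite{CMR}. They first establish the continuity of $u$ and the locally uniform asymptotics of $q^\eps$. They then prove two extended Varadhan lemmas, and bound the semi-continuous envelopes of $-\eps\log q^\eps(\X_{\tau_l})$ by studying the excursions of a path from a level set. This yields two variational problems, which are identified as the left- and right-continuous versions of one function. Riemann sums and a case distinction complete the proof.\medskip

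None of these steps is needed here. Nor is the additivity of the rate function, and Assumption~\ref{ass:time} is only ever applied from $x_0$. One ingredient of~\cite{CMR} is kept, and proved again in~\eqref{eq:mono}: the monotonicity of $l\mapsto g_l(x_0)$, which is their Lemma~5.10. The picture with two continuations appears in their Section~5.8.\medskip

The bounds $L\leq\sigma^2/p^2\leq2(1-p)/p$ are in~\cite[Corollary~2.10]{CDGR}. We have not met~\eqref{eq:fixed2} in the literature. The large deviations analysis of splitting was developed by Dean and Dupuis~\cite{DD}. The second moment $g_l$ appears in their Condition~4, and their proof of Proposition~7 follows a maximising level along a subsequence.\medskip

The two lemmas below adapt standard devices. Lemma~\ref{lem:low} combines the usual Markov chaining of lower bounds with the half-relaxed limits of Barles and Perthame~\cite{BP}. Lemma~\ref{lem:up} uses the nested closed sets argument of~\cite[Lemma~4.1.6]{DZ}; see~\cite{Mar} for sequential forms of large deviations bounds in general.

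\section{Large deviations estimates and proof of the main result}\label{sec:proofs}

\subsection{The variance at fixed noise}

For $l\in[a,b]$, put
\[
Z_l\eqdef q(\X_{\tau_l})\one_{\tau_l<\tau_A}\in[0,1],\qquad g_l(x)\eqdef\E_x[Z_l^2].
\]
If $\xi(x)\leq l$, the strong Markov property gives $\E_x[Z_l]=q(x)$. Hence
\begin{equation}\label{eq:g}
q(x)^2\leq g_l(x)\leq q(x),\qquad\text{and}\qquad 1+v_l=p_l\,g_l(x_0)/p^2 .
\end{equation}
For $a\leq k\leq l$, it follows that
\begin{equation}\label{eq:mono}
g_l(x_0)=\E\left[g_l(\X_{\tau_k})\one_{\tau_k<\tau_A}\right]\geq\E\left[q(\X_{\tau_k})^2\one_{\tau_k<\tau_A}\right]=g_k(x_0).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pro:fixed}]
Formula~\eqref{eq:var} reads $\sigma^2/p^2=L+2M$, where $M=\int_a^bv_l\,\dd(-p_l)/p_l$. Clearly $0\leq M\leq KV$. For each $k\in[a,b]$, \eqref{eq:g} and~\eqref{eq:mono} give
\[
M+K=\int_a^b\frac{g_l(x_0)}{p^2}\,\dd(-p_l)\geq\frac{g_k(x_0)}{p^2}(p_k-p)=1+v_k-\frac{g_k(x_0)}p\geq v_k .
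\]
Thus $M\geq V-K$.
\end{proof}

\subsection{Lower bounds}

For a family $h=(h^\eps)$ of functions $E\to[0,1]$, define its local rate of decay by
\[
R[h](x)\eqdef\limsup_{(y,\eps)\to(x,0)}-\eps\log h^\eps(y),
\]
where $y=x$ is allowed.

\begin{Lem}\label{lem:low}
Let $D\subset E$ be open, and assume that for all $x\in D$, $T>0$ and $\eps>0$,
\begin{equation}\label{eq:super}
h^\eps(x)\geq\E_x\left[h^\eps(\X^\eps_T)\,\one_{\X^\eps_t\in D\text{ for all }t\leq T}\right].
\end{equation}
Then $R[h](x)\leq I(\ph)+R[h](y)$ for every path $\ph$ in $D$ from $x$ to $y$.
\end{Lem}

\begin{proof}
Let $c>R[h](y)$. There is an open neighbourhood $O$ of $y$ on which $h^\eps\geq\e^{-c/\eps}$ for all small $\eps$. The paths with the duration of $\ph$ that stay in $D$ and end in $O$ form an open set containing $\ph$. Restrict the expectation in~\eqref{eq:super} to this set. Assumption~\ref{ass:ldp} then gives $R[h](x)\leq I(\ph)+c$.
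\end{proof}

By the Markov property at time $T$, inequality~\eqref{eq:super} holds for $q_k$ with $D=E\setminus\overline A$, and for $g_k$ with $D=\set{\xi<k}\setminus\overline A$.

\begin{Pro}\label{pro:low}
Let $l\in[a,b]$ and $x\in S$. Then
\begin{gather}
R[q_l](x)\leq\lim_{k\downarrow l}R[q_k](x)\leq U(x,\set{\xi=l}),\label{eq:lowq}\\
R[g_k](x_0)\leq w(l)\quad\text{for all }k\in\,]l,b].\label{eq:lowg}
\end{gather}
\end{Pro}

\begin{proof}
The first inequality holds because $q_k$ decreases with $k$. Let $\delta>0$, and let $\ph$ be a path avoiding $\overline A$ from $x$ to some $y\in\set{\xi=l}$. Take the path from $y$ of cost at most $\delta$ given by Assumption~\ref{ass:cont}. Stopped at a suitable small time, it avoids $\overline A$ and ends at a point $z$ with $\xi(z)>l$. For $l<k<\xi(z)$ we have $q_k=1$ near $z$, so $R[q_k](z)=0$. Two applications of Lemma~\ref{lem:low} give $R[q_k](x)\leq I(\ph)+\delta$. By Assumption~\ref{ass:A}, this proves~\eqref{eq:lowq}.\medskip

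Now let $k\in\,]l,b]$, and let $\ph$ be a path in $\set{\xi\leq l}\setminus\overline A$ from $x_0$ to some $y\in\set{\xi=l}$. It lies in $\set{\xi<k}\setminus\overline A$. Lemma~\ref{lem:low}, the bound $g_k\geq q^2$, and~\eqref{eq:lowq} at level $b$ give
\[
R[g_k](x_0)\leq I(\ph)+R[g_k](y)\leq I(\ph)+2R[q](y)\leq I(\ph)+2U(y,B).
\]
By Assumption~\ref{ass:A}, the infimum of the right hand side is $w(l)$.
\end{proof}

\subsection{Upper bounds}

In this section $\eps_n\to0$, and quantities with index $n$ are computed with $\eps=\eps_n$. Given a horizon $T$, put $H_l\eqdef\set{\tau_l\leq T,\ \tau_l<\tau_A}$.

\begin{Lem}\label{lem:up}
Let $x_n\to x$ and $l_n\to l$, with $a\leq\xi(x_n)\leq l_n\leq b$. Let $F_n\subset E$ be measurable, and assume that for some $c<+\infty$,
\[
\limsup_n\eps_n\log\P_{x_n}\left[H_{l_n},\ \X_{\tau_{l_n}}\in F_n\right]\geq-c .
\]
Then, along a subsequence, there are points $y_n\in F_n\cap\set{\xi=l_n}$ converging to a point $y\in\set{\xi=l}$ with $U(x,y)\leq U^{(l)}(x,y)\leq c$.
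\end{Lem}

\begin{proof}
Let $\Gamma_n\subset C([0,T],E)$ be the set of paths from $x_n$ that realise the $n$-th event, and let $C_m$ be the closure of $\bigcup_{n\geq m}\Gamma_n$. By Assumption~\ref{ass:ldp}, the infimum of $I$ over the paths of $C_m$ starting at $x$ is at most $c$, and is attained. The sets $C_m\cap\set{\ph_0=x,\ I\leq c}$ are therefore non-empty, compact and decreasing. Let $\ph$ belong to all of them.\medskip

Along a subsequence, $\ph$ is the uniform limit of paths $\ph^n\in\Gamma_n$, and the times $t_n\leq T$ at which $\ph^n$ first reaches $l_n$ converge to some $t$. Put $y_n=\ph^n_{t_n}$ and $y=\ph_t$, so that $y_n\to y$. For $s\leq t$, the point $\ph_s$ is the limit of the points $\ph^n_{\min(s,t_n)}\in\set{\xi\leq l_n}\setminus A$. Thus $\ph$, stopped at $t$, joins $x$ to $y$ in $\set{\xi\leq l}\setminus\mathring A$ at cost at most $c$. Assumption~\ref{ass:A} concludes.
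\end{proof}

\begin{Pro}\label{pro:up}
If $l_n\to l$ in $[a,b]$, then
\[
\limsup_n\eps_n\log p_{l_n}\leq-u(l),\qquad\limsup_n\eps_n\log g_{l_n}(x_0)\leq-w(l).
\]
\end{Pro}

\begin{proof}
Let $c>0$. It suffices to show that $u(l)\leq c$ if $p_{l_n}\geq\e^{-c/\eps_n}$ along a subsequence, and that $w(l)\leq c$ if $g_{l_n}(x_0)\geq\e^{-c/\eps_n}$ along a subsequence. By Assumption~\ref{ass:time}, we can fix $T$ such that, for large $n$ and all $k$,
\begin{equation}\label{eq:cut}
p_k-\P[H_k]\leq\P[\tau_A>T]\leq\e^{-2c/\eps_n}.
\end{equation}
The first claim is then Lemma~\ref{lem:up} with $x_n=x_0$ and $F_n=E$.\medskip

For the second, put $f_n(y)=\P_y[H_b]$ and $Y_n=f_n(\X_{\tau_{l_n}})\one_{H_{l_n}}$. Then $0\leq Y_n\leq Z_{l_n}\leq1$, and $\E[Y_n]\geq\P[H_b]$ by the strong Markov property. Since $\E[Z_{l_n}]=p$, \eqref{eq:cut} gives
\[
g_{l_n}(x_0)-\E[Y_n^2]\leq2\,\E[Z_{l_n}-Y_n]\leq2\e^{-2c/\eps_n}.
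\]
Write $\E[Y_n^2]=\int_0^12s\,\P[Y_n>s]\,\dd s$. The range $s\leq\e^{-c/\eps_n}$ contributes at most $\e^{-2c/\eps_n}$. With $s=\e^{-\beta/\eps_n}$ we obtain, along the subsequence,
\[
\e^{-c/\eps_n}\leq\frac2{\eps_n}\int_0^c\e^{-2\beta/\eps_n}\,\P\left[Y_n>\e^{-\beta/\eps_n}\right]\dd\beta+3\e^{-2c/\eps_n}.
\]
For large $n$ there is therefore a $\beta_n\in[0,c]$ such that
\[
\P\left[Y_n>\e^{-\beta_n/\eps_n}\right]\geq\frac{\eps_n}{4c}\,\e^{-(c-2\beta_n)/\eps_n},
\]
and we may assume that $\beta_n\to\beta$.\medskip

Apply Lemma~\ref{lem:up} from $x_0$, with $F_n=\set{f_n>\e^{-\beta_n/\eps_n}}$. It yields points $y_n\to y\in\set{\xi=l}$ such that
\[
U^{(l)}(x_0,y)\leq c-2\beta,\qquad\xi(y_n)=l_n,\qquad\P_{y_n}[H_b]>\e^{-\beta_n/\eps_n}.
\]
Apply it again from the points $y_n$, with level $b$ and $F_n=E$. It yields $U(y,B)\leq\beta$. Hence $w(l)\leq(c-2\beta)+2\beta=c$.
\end{proof}

\subsection{Small noise analysis of the variance}

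\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{The worst level.} By~\eqref{eq:lowq} and Proposition~\ref{pro:up}, $\eps\log p_l\to-u(l)$ for each $l\in[a,b]$. In particular $p>0$ for small $\eps$. Since $1+v_l=p_l\,g_l(x_0)/p^2$, Propositions~\ref{pro:low} and~\ref{pro:up} give
\begin{align}
\liminf_{k\downarrow l}\ \liminf_{\eps\to0}\eps\log(1+v^\eps_k)&\geq\loss(l)&&\text{if }l<b,\label{eq:A}\\
\limsup_n\eps_n\log(1+v^{\eps_n}_{l_n})&\leq\loss(l)&&\text{if }l_n\to l,\ \eps_n\to0.\label{eq:B}
\end{align}
By~\eqref{eq:B} the loss is non-negative. As $\loss(b)=0$, its supremum over $[a,b[$ is $\Lambda$.\medskip

Choose $\eps_n\to0$ along which $\eps\log(1+V^\eps)$ tends to its upper limit, and levels $l_n$ with $1+v^{\eps_n}_{l_n}\geq(1+V^{\eps_n})/2$. After extraction, $l_n$ converges to some $l_\ast$. Then~\eqref{eq:A} and~\eqref{eq:B} give
\begin{align*}
\Lambda\leq\sup_l\liminf_{\eps\to0}\eps\log(1+v^\eps_l)&\leq\liminf_{\eps\to0}\eps\log(1+V^\eps)\\
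&\leq\limsup_{\eps\to0}\eps\log(1+V^\eps)\leq\loss(l_\ast)\leq\Lambda .
\end{align*}
All these quantities are equal, and $\sup_l\limsup_\eps\eps\log(1+v_l^\eps)$ lies between two of them.\medskip

\textbf{The variance.} For small $\eps$, $L=\log(1/p)$ is $O(1/\eps)$, and it is bounded away from $0$ by rarity. If $l\mapsto p_l$ is continuous then $K=L$, and we check at the end of the proof that $K\leq2L$ in any case. Thus~\eqref{eq:fixed} gives
\[
\max(L,V/2)\leq\sigma^2/p^2\leq4L(1+V).
\]
So $\eps\log(\sigma^2/p^2)$ has the same limit $\Lambda$ as $\eps\log(1+V)$.\medskip

\textbf{Items i) to iii).} The function $G(l)=\liminf_\eps\eps\log g_l(x_0)$ is non-decreasing by~\eqref{eq:mono}. For $l<b$, Propositions~\ref{pro:up} and~\ref{pro:low} give
\[
G(l)\leq\limsup_{\eps\to0}\eps\log g_l(x_0)\leq-w(l)\leq G(l^+).
\]
Hence $\eps\log(1+v_l)\to\loss(l)$ except at the countably many jumps of $G$. These levels can be omitted from the supremum, since $k$ can avoid them in~\eqref{eq:A}. This proves~i). Item~ii) follows from $\eps\log(1+v)=(\eps\log v)^++O(\eps)$. For~iii), if $\Lambda=0$ then every level is critical. If $\Lambda>0$ then $l_\ast\neq b$, and also $l_\ast\neq a$ unless $\loss(a)=\Lambda$.\medskip

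\textbf{Jumps of $p_l$.} Suppose that $\tau_k<\tau_A<+\infty$ for all $k<l$. Then $\tau_l\leq\tau_A$ by continuity, and the inequality is strict because $S\cap\overline A=\emptyset$. So $p_{l^-}\leq p_l+\P[\tau_A=+\infty]$. For small $\eps$, Assumption~\ref{ass:time} gives $\P[\tau_A=+\infty]\leq p$, whence $p_{l^-}\leq2p_l$ on $[a,b]$. The measure $\dd(-p_l)$ is the image of Lebesgue measure on $]p,1[$ under $\ell(s)=\sup\set{l:p_l\geq s}$, and $p_{\ell(s)^-}\geq s$. Therefore $K\leq2\int_p^1\dd s/s=2L$.
\end{proof}

\appendix
\section{More on the borderline cases}\label{sec:app}

All the examples use the planar process $\X^\eps_t=x-t(1,1)+\sqrt\eps\,W_t$, with $W$ a Brownian motion. Assumption~\ref{ass:ldp} follows from Schilder's theorem~\cite[Theorem~5.2.3]{DZ}, with
\[
I(\ph)=\frac12\int_0^T|\dot\ph_t+(1,1)|^2\,\dd t .
\]
For given ends and duration, uniform straight motion is the cheapest. Since $\frac12(s+1)^2\geq2s$, raising one coordinate by $h$ costs at least $2h$, with equality for the appropriate velocity $\pm(1,-1)$. In each example, Assumption~\ref{ass:cont} is checked with straight segments, even on a slightly wider strip than $S$ as required in~\cite{CMR}. Assumption~\ref{ass:time} follows from a Gaussian tail bound on $W_T$.

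\begin{Exa}[Vanishing variances]\label{ex:flat}
Take $x_0=0$, $b=1$, $A=\set{|y_1|\geq2}$ and $\xi(y)=\pm y_1$. Both forms of Assumption~\ref{ass:A} hold by convexity. As $q$ depends only on $y_1$, we have $v_l=0$ for all $l$, and $\sigma^2/p^2=\log(1/p)$.

With $\xi=y_1$ the event is rare and $\Lambda=0$, while $\eps\log v_l=-\infty$ at every level. With $\xi=-y_1$ we have $1-p\leq\e^{-4/\eps}$, so that $\limsup_\eps\eps\log(\sigma^2/p^2)\leq-4$, while $\Lambda\geq\loss(b)=0$.
\end{Exa}

\begin{Exa}[No interior critical level]\label{ex:end}
Take $x_0=0$, $b=1$, $A=\,]-\infty,-1]^2$ and $\xi(y)=\max(y_1/2,\,y_2-1)$, so that $a=0$. To check both forms of Assumption~\ref{ass:A}, replace $\ph_t$ by $\ph_t+\delta\chi(t)(1,1)$ with $\delta$ small. Here $\chi\geq0$ is smooth, positive at the times when $\ph$ touches $A$, and supported in $\set{t\in\,]0,T[\,:\xi(\ph_t)<-1/4}$.

Reaching level $l\in[0,1]$ requires $y_1=2l$ or $y_2=1+l$, so $u(l)=4l$. Likewise $U(y,B)\geq2(1-l)$ on $\set{\xi=l}$. The triangle inequality then gives $w(l)\geq u(1)+2(1-l)=6-2l$. The path $t\mapsto(-t,t)$ achieves this value, at $y=(-1-l,1+l)$. Thus $\loss(l)=2(1-l)$, whose only maximiser is $l=a$.
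\end{Exa}

\begin{Exa}[The printed form of Assumption~2]\label{ex:cyl}
Project the process on the cylinder $E=\R^2/\mathbb Z(20,-20)$, and represent points with $0\leq y_1<20$. Let $\Gamma$ be the circle $\set{y_1+y_2=0}$. Take $x_0=(1,-1)$, $b=8$, and
\[
A=\set{10<y_1<20}\setminus\Gamma,\qquad\xi(y)=\big(\min(y_1,\,90-9y_1)\big)^+ .
\]
The set $A$ is open. A path avoiding it lies in the strip $\set{0\leq y_1\leq10}$ or on the half of $\Gamma$ outside that strip. Folding this half onto the other half preserves the speed and $y_1+y_2$, hence the cost. If the ends are outside $\partial A$, straightening the folded path gives a path that avoids $\overline A$ and costs no more. So the printed Assumption~2 holds, and $u(8)=14$.

Almost surely the process enters $A$ as soon as it touches $\overline A$. Therefore $q$ depends only on $y_1$, and level $l$ is first reached at $y_1=l$. It follows that $v_l=0$ and $\sigma^2/p^2=\log(1/p)\sim14/\eps$. The left hand side of~\eqref{eq:intro} is $0$.

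Now follow $\Gamma$ from $x_0$ with velocity $(-1,1)$ for a time $11+\frac19$. This path stays in $\set{\xi\leq1}\setminus A$, costs $22+\frac29$, and ends at level $1$ with $y_1=10-\frac19$. From there the drift leads to $B$ at no cost. Hence $\loss(1)\geq28-22-\frac29>0$, and~\eqref{eq:intro} fails.
\end{Exa}

\end{document}
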